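# Observability Conditions for Visual Pose Estimation of a Free Rigid Body via a Single Marker

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the bearing of one marker suffices to recover the 6-DOF pose and velocity of a target. The target is a force- and torque-free rigid body with known inertia and marker location. The camera has known attitude and does not accelerate. States in which the camera rests at the target's center of mass, or at the marker's distance from it, are excluded. For a tumbling target, the observability rank condition holds if and only if the angle between the marker's lever arm and the angular momentum varies. If the marker is also off the principal axes, an arbitrarily short noise-free bearing record determines the state uniquely among all non-excluded states. An exact rank criterion is also derived for steady spins of nonplanar bodies. For tumbling targets, these results improve the three-marker, local, sufficient condition stated by Andrews and Morgansen to a one-marker, global, exact one.

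## I. Introduction

Capturing a disabled satellite or intercepting an object in flight requires its position, attitude, and both velocities. These are commonly estimated from camera images of markers on the target. A tumbling target keeps turning its markers out of view, so it is important to know how few are needed.

For a single image, this is the Perspective-$n$-Point (P$n$P) problem, and at least three markers are required. Andrews and Morgansen [1] studied the dynamic problem with Lie derivatives. Their Theorem 3 states that the bearings of three non-collinear markers make pose and velocity locally observable. The analysis stops at first order, where the target's equations of motion play no role, and its conclusion requires a prior estimate. The statement also needs a correction, since non-collinearity does not exclude the classical danger cylinder [2], [3]. A counterexample is given in Section VII.

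Rank conditions for a single pose have been derived in [4] and, recently, in [5]. Fewer than three points can suffice when velocities are measured [6]. In the structure-from-motion analysis of [7], one feature suffices if at least five of the six velocity components are known. Rigid body dynamics have also been used in place of such sensors. A precession model with polynomial translation was fitted to multi-point image sequences in [8], and conservation of angular momentum was used in [9] to interpret three views of three points. Results for a single point or direction recover only part of the state, such as a constant rotation rate [10] or the angular velocity [11]. In [12], torque-free motion is used to identify inertia from complete attitude data. Finally, bearing-only ranging of a point mass in uniform motion requires an observer maneuver [13], although offsetting the camera from its own center of mass can restore range [14]. The marker's offset plays a similar role below, but its orientation is unknown.

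The first contribution of this work is a necessary and sufficient condition for the rank test with one marker on a free target (Theorem 3). The second is a global uniqueness theorem (Theorem 4). Both assume a known inertia, a known marker location, a non-accelerating camera of known attitude, and an *admissible* state as defined in Section III. Admissibility holds whenever the camera is farther from the center of mass than the marker is. For three distinct principal moments, any marker off five explicit lines determines every admissible tumbling state among all admissible states. To the best of our knowledge, no earlier result recovers all twelve states from one bearing without measuring the target's velocities. The proofs continue Jacobi's solution of the free rigid body [15] to complex time, a setting also used in [16].

Sections II and III introduce the model and the rank test. Section IV describes the marker's motion in complex time. Position vector and unit vector measurements are analyzed in Sections V and VI, respectively. Examples follow in Section VII and conclusions in Section VIII.

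## II. Rigid Body Framework

### Rigid Body Dynamics

Let $R\in SO(3)$ be the target's attitude, $\omega$ its body angular velocity, $J$ its positive definite inertia matrix, and $m=J\omega$. Let $r$ be the position of its center of mass relative to the camera, in inertial axes. The equations of motion are

$$\dot R=R[\omega]_\times,\qquad \dot m=m\times\omega,\qquad \dot r=v,\qquad \dot v=0. \tag{1}$$

The angular momentum $L=Rm$ and energy $E=\frac12 m\cdot\omega$ are constant. The motion is *steady* if $m\times\omega=0$ and *tumbling* otherwise.

A marker is fixed at $a\neq0$ in the body frame, whose origin is the center of mass. Lengths are scaled so that $\|a\|=1$. Its lever arm and position are

$$b=Ra,\qquad p=r+b.$$

The target is *triaxial* if its principal moments are distinct, and *axisymmetric* otherwise. For a triaxial target, take $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1<J_2<J_3$, and define

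$$g_\pm=\Big(\sqrt{J_1^{-1}-J_2^{-1}},\ 0,\ \pm\sqrt{J_2^{-1}-J_3^{-1}}\Big).$$

These directions occur in Hess's solution of the heavy top [17] and will be called the *Hess axes*. They satisfy

$$J^{-1}-J_2^{-1}I=\tfrac12\big(g_+g_-^\top+g_-g_+^\top\big). \tag{2}$$

### Complex Components

For $L\ne0$, let $n=L/\|L\|$ and choose a right-handed orthonormal basis $(n_1,n_2,n)$. Dot and cross products are extended bilinearly to $\mathbb C^3$. With $\eta=\frac12(n_1-in_2)$, every vector has the form

$$\xi=\xi_+\eta+\xi_-\bar\eta+\xi_n n,\qquad \xi_\pm=\xi\cdot(n_1\pm in_2).$$

Here $\eta\cdot\eta=0$ and $n\times\eta=i\eta$. For real $\xi$,

$$\xi\cdot\eta=0\ \Rightarrow\ \xi\in\mathbb Rn,\qquad \xi\times\eta=0\ \Rightarrow\ \xi=0. \tag{3}$$

The axial component of the lever arm is denoted by $z$, so that

$$z=b_n=a\cdot m/\|L\|,\qquad b_+b_-=1-z^2. \tag{4}$$

The marker is said to *nutate* if $L\neq0$ and $z(t)$ is not constant.

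## III. Nonlinear Observability

For a system $\dot x=f(x)$, $y=h(x)$, the observability codistribution $d\mathcal O$ is spanned by the differentials of the Lie derivatives $\mathcal L_f^kh$, $k\ge0$. Local observability is understood as in [1], that is, as the local weak observability of [18].

**Theorem 1** [18]**.** *If the rank of $d\mathcal O$ at $x$ equals the state dimension, then the system is locally observable at $x$.*

The prefix $\delta$ will denote the derivative with respect to the initial state in a tangent direction $\delta x$. The $k$th time derivative of $\delta y$ at $t=0$ is $d\mathcal L_f^kh\cdot\delta x$. For an analytic system, the rank is therefore full exactly when $\delta y\equiv0$ implies $\delta x=0$.

### A. State Definition

The state is $x=(R,\omega,r,v)$, of dimension twelve. Since the camera's rotation is known, $x$ is equivalent to the dual pose and dual velocity of [1], up to the sign of the dual pose. For the same reason, the bearing can be expressed in inertial axes as

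$$y=p/\|p\|.$$

Primes will denote quantities belonging to a second state $x'$ of the same target. By analyticity, $\delta y\equiv0$ is equivalent to $p\times\delta p\equiv0$, and $y=y'$ on an interval implies $p\times p'\equiv0$.

A state is *admissible* if $p(0)\ne0$ and

$$r(t)\not\equiv0,\qquad r(t)\cdot r(t)\not\equiv1. \tag{5}$$

Condition (5) removes only the states with $v=0$ and $\|r\|\in\{0,1\}$.

An attitude variation $\delta R=R[\xi]_\times$ satisfies

$$\delta\omega=\dot\xi+\omega\times\xi,\qquad \delta m=R^\top\delta L+m\times\xi. \tag{6}$$

## IV. Marker Motion in Complex Time

In imaginary time, rotation becomes exponential growth while translation remains polynomial. This difference is used to separate them.

On a vertical line in the $t$-plane, a *frequency sum* is a finite sum of terms $t^je^{i\gamma t}B_{j\gamma}(t)$. Here each *frequency* $\gamma$ is real and each $B_{j\gamma}$ is a Bohr almost periodic function of $\operatorname{Im}t$. These sums form a ring. If the $B_{j\gamma}$ are constant, the sum is an *exponential polynomial*.

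**Lemma 1.** *If a frequency sum vanishes identically, then every $B_{j\gamma}$ vanishes.*

*Proof.* Among the nonzero terms, select the largest $\gamma$ and then the largest $j$. Divide by $t^je^{i\gamma t}$ and let $\operatorname{Im}t\to-\infty$. Then $B_{j\gamma}\to0$, which is impossible for a nonzero almost periodic function. ∎

The line will always be chosen to avoid the poles of the motions being compared. Identities obtained on it extend to the plane by analytic continuation.

### Triaxial Targets

Let $k_1=(J_3-J_2)/J_1$, $k_2=(J_3-J_1)/J_2$, and $k_3=(J_2-J_1)/J_3$. In the variables $u=(\sqrt{k_2k_3}\,\omega_1,\sqrt{k_1k_3}\,\omega_2,\sqrt{k_1k_2}\,\omega_3)$, Euler's equations are

$$\dot u_1=-u_2u_3,\qquad \dot u_2=u_1u_3,\qquad \dot u_3=-u_1u_2. \tag{7}$$

For a tumbling motion, the constants $\alpha=(u_1^2+u_2^2)^{1/2}$ and $\beta=(u_2^2+u_3^2)^{1/2}$ are positive. If $\alpha\le\beta$, then

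$$u=(\pm\alpha\operatorname{cn}s,\ \pm\alpha\operatorname{sn}s,\ \pm\beta\operatorname{dn}s),\qquad s=\beta(t-t_0), \tag{8}$$

with real $t_0$ and modulus $\alpha/\beta$. If $\alpha>\beta$, exchange $u_1$ with $u_3$ and $\alpha$ with $\beta$. On the *separatrix* $\alpha=\beta$, one has $\operatorname{sn}=\tanh$ and $\operatorname{cn}=\operatorname{dn}=\operatorname{sech}$.

**Lemma 2.** *For a tumbling triaxial target, there are $\sigma,\gamma>0$ with the following properties.*

*(a) The function $\omega$ is meromorphic with period $i\sigma$. Its poles are simple and uniformly separated. It is odd about each pole, and bounded outside any $\varepsilon$-neighborhood of the poles.*

*(b) Every residue of $\omega$ equals $D(i\rho_1,\rho_2,i\rho_3)$, where $D\in SO(3)$ is diagonal and the $\rho_j>0$ depend only on $J$.*

*(c) The attitude $R$ is meromorphic, and $b_\pm=e^{\pm i\gamma t}B_\pm(t)$, where $B_\pm\not\equiv0$ have period $2i\sigma$.*

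*(d) Locally, $\sigma$, $\gamma$, and each pole depend smoothly on the state, including across the separatrix.*

*Proof.* Part (a) consists of standard properties of the functions in (8) [19, Ch. XXII], with

$$\sigma=2\int_{-\infty}^{\infty}\frac{d\tau}{\sqrt{(\tau^2+\alpha^2)(\tau^2+\beta^2)}}.$$

The poles are $t_0+i\sigma(\frac14+\frac l2)$, where $l\in\mathbb Z$ and $t_0$ runs over the real zeros of $u_2$. These zeros are simple, which proves (d) for $\sigma$ and the poles. Comparing double poles in (7) shows that each residue of $u$ has the form $D(i,1,i)$, which gives (b).

The meromorphy of $R$ is classical [15], and the following argument includes the separatrix. If $\rho$ is the residue of $\omega$ at $t_*$, then (1) gives $\rho\times J\rho=J\rho$. Thus $[\rho]_\times$ has eigenvalues $0,\pm1$. By oddness, the equation for $R$ is Fuchsian in the variable $(t-t_*)^2$, with exponents $0,\pm\frac12$. Its monodromy lies in $SO(3,\mathbb C)$ and has eigenvalues $1,-1,-1$. Non-diagonalizable elements of this group are unipotent, so the monodromy has square $I$. Hence $R$ is single-valued and meromorphic in $t$.

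Periodicity of $\omega$ gives $R(t-i\sigma)=GR(t)$ for a constant $G\in SO(3,\mathbb C)$ fixing $L$. Such a matrix multiplies $\xi_\pm$ by $\chi^{\pm1}$ for some $\chi\neq0$. To find $\chi$, let $\ell=Re_2$ and compute

$$\frac{d}{dt}\log\frac{\ell_+}{\ell_-}=2i\,\frac{n\cdot(\ell\times\dot\ell)}{\ell_+\ell_-}=2i\Phi,\qquad \Phi=\|L\|\frac{J_1\omega_1^2+J_3\omega_3^2}{J_1^2\omega_1^2+J_3^2\omega_3^2}.$$

On the line $\operatorname{Re}t=t_0$, the function $u_2$ is imaginary, so $u_1^2$ and $u_3^2$ are positive. Therefore $\Phi$ extends regularly along this line, with values in $[\|L\|/J_3,\|L\|/J_1]$. Its mean $\gamma$ over a period is positive and smooth in the state. Integration gives $\chi^2=e^{2\gamma\sigma}$, so $e^{\mp i\gamma t}b_\pm$ have period $2i\sigma$.

Finally, $b_\pm\equiv0$ would make $b$ parallel to $n$ at all real times. Then $m=\pm\|L\|a$ would be constant, contrary to tumbling. ∎

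### Axisymmetric Targets

Let $e_s$ be a unit symmetry axis, with axial moment $J_s$ and transverse moment $J_\perp$. Every motion has the form

$$R(t)=e^{t[L]_\times/J_\perp}R(0)\,e^{t\nu[e_s]_\times},\qquad \nu=(J_s^{-1}-J_\perp^{-1})\,e_s\cdot m. \tag{9}$$

Thus $b$ is an exponential polynomial. The frequencies of $z$ lie in $\{0,\nu,-\nu\}$, and those of $b_\pm$ lie in the same set shifted by $\pm\|L\|/J_\perp$.

Suppose the target tumbles and $a\times e_s\ne0$. Then $\nu\ne0$, and $R(0)e_s$ is not parallel to $n$. Let $\xi$ be the coefficient of $e^{i|\nu|t}$ in $R(0)e^{t\nu[e_s]_\times}a$. It satisfies $\xi\cdot\xi=0$, and its real and imaginary parts span $(R(0)e_s)^\perp$. Consequently $\xi_n\neq0$ and $\xi_+\xi_-=-\xi_n^2\ne0$. It follows that $z$ is a constant plus a nonzero sinusoid, and that $b_+$ contains the frequency $\|L\|/J_\perp+|\nu|$.

In the remaining axisymmetric cases, and in every steady motion, $b$ is constant or rotates about $n$ at a constant positive rate. Hence, for every inertia, a nonconstant lever arm satisfies

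$$b=e^{i\gamma t}B(t)\,\eta+(\text{terms of lower frequency}),\qquad \gamma>0,\quad B\not\equiv0, \tag{10}$$

where $B$ is analytic and periodic on the vertical line.

### Nutation

Nutation can be checked directly from the state.

**Lemma 3.** *The marker nutates if and only if the target tumbles and neither of the following holds:*

*(i) the target is axisymmetric and $a$ lies on the symmetry axis;*

*(ii) the target is triaxial, $a$ lies on a Hess axis, and $a\cdot m=0$.*

*For a tumbling target in case (i) or (ii), $b$ rotates uniformly about $n$. For a nutating marker on a triaxial target, $z$ has infinitely many poles.*

*Proof.* In a steady motion, $m$ is constant. The axisymmetric case was treated above. For a tumbling triaxial target, $\alpha^2-\beta^2$ is a positive multiple of $(g_+\cdot m)(g_-\cdot m)$.

If $\alpha\ne\beta$, then (ii) is impossible. The functions $1,\operatorname{sn},\operatorname{cn},\operatorname{dn}$ are linearly independent, so $z$ is a nonconstant elliptic function and has infinitely many poles.

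If $\alpha=\beta$, then $m(t)$ spans one of the planes $g_\pm^\perp$ and meets the other at no real time. By (8),

$$z=A_1\tanh s+A_2\operatorname{sech}s,\qquad A_1,A_2\in\mathbb R,\quad |A_1|=|a_2|. \tag{11}$$

Both coefficients vanish exactly when $a$ is normal to the plane of $m$, which is case (ii). Otherwise $z$ has a pole at every zero of $\cosh s$.

In case (ii), $z\equiv0$ and $n\cdot(b\times\dot b)=2E/\|L\|$, so the rotation of $b$ is uniform. ∎

The highest frequency in (10) reveals the direction of the angular momentum.

**Lemma 4.** *Suppose the marker nutates at $x$.*

*(a) If $p\times\delta p\equiv0$, then $\delta n=0$.*

*(b) If $p\times p'\equiv0$ and $p'\not\equiv0$, then $b'$ is nonconstant and $n'=n$.*

*Proof.* (a) Put $\theta=n\times\delta n$. Constant spatial rotations map attitude solutions to attitude solutions. Therefore $\delta b-\theta\times b$ is the variation of $b$ along a family with $n$ fixed.

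Along such a family, differentiate (9) or Lemma 2(c). If a coefficient $B$ has period $2i\sigma$, then so does $\delta B+(\delta\sigma/\sigma)t\dot B$. The result is thus a frequency sum whose components have the frequencies listed above for $b_+$, $b_-$, and $z$. In particular, it has no frequency above $\gamma$, and its part of frequency $\gamma$ is parallel to $\eta$.

The part of $p\times\delta p$ with frequency $2\gamma$ is then

$$e^{2i\gamma t}B^2\,\eta\times(\theta\times\eta)=-e^{2i\gamma t}B^2(\theta\cdot\eta)\,\eta.$$

Lemma 1 and (3) give $\theta\in\mathbb Rn$. Since $\theta\perp n$, it follows that $\theta=0$ and $\delta n=0$.

(b) If $b'$ were constant, the highest frequency of $p\times p'$ would give $\eta\times p'\equiv0$, contradicting (3). Hence (10) holds for both motions, and the frequency $\gamma+\gamma'$ gives $\eta\times\eta'=0$. Then $n'\times\eta=i\eta=n\times\eta$, and (3) gives $n'=n$. ∎

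## V. Position Vector Measurements

This section shows that the position of one marker determines the state. An unknown rational scale factor is allowed, because Section VI reduces bearing measurements to that case.

**Lemma 5.** *Suppose the marker nutates. If $d(t)$ is a real rational vector function and $d\cdot b$ is rational, then $d\equiv0$.*

*Proof.* Clear denominators. The highest frequency gives $d\cdot\eta=0$, so $d=d_nn$ and $d_nz$ is rational. The function $z$ is nonconstant and has a nonzero real or imaginary period, so it is not rational. Thus $d_n=0$. ∎

**Theorem 2.** *Suppose the marker nutates at $x$, and let $\lambda(t)$ be a real rational function.*

*(a) If $\delta p=\lambda p$, then $\delta x=0$.*

*(b) If $a\times Ja\ne0$, $\lambda(0)>0$, and $p'=\lambda p$, then $x'=x$.*

*Proof.* (a) Write $\delta b=\lambda b+d$, where $d=\lambda r-\delta r$. Then $0=b\cdot\delta b=\lambda+d\cdot b$. Lemma 5 gives $d=0$ and $\lambda=0$, so $\delta r=\delta b=0$.

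Consequently $\delta R=R[\psi a]_\times$ for a real analytic function $\psi(t)$. By Lemma 4, $\delta L=\varepsilon L$ for a constant $\varepsilon$. Put $Z=a\cdot m$, so that $\dot Z=a\cdot(m\times\omega)$. Equation (6) gives two expressions for the constant $\delta E$:

$$\delta E=m\cdot\delta\omega=\dot\psi Z+\psi\dot Z,\qquad \delta E=\omega\cdot\delta m=2\varepsilon E-\psi\dot Z.$$

Thus $\psi Z=C_1t+C_2$ and $\psi\dot Z=C_3$ for some real constants, and

$$(C_1t+C_2)\dot Z=C_3Z.$$

If $C_3\ne0$, this equation has no bounded nonzero solution on $\mathbb R$, since its solutions are exponentials or nonzero powers of $|C_1t+C_2|$. But $Z$ is bounded and nonconstant. Hence $C_3=0$, so $\psi\equiv0$ and $\delta x=0$.

(b) Write $b'=\lambda b+d$, where $d=\lambda r-r'$. Then $2\lambda\,d\cdot b=1-\lambda^2-d\cdot d$. Lemma 5 gives $d=0$ and $\lambda=1$, so $r'=r$ and $b'=b$.

Thus $R'=RQ$ with $Q=e^{\psi(t)[a]_\times}$. By Lemma 4, $L'=\kappa L$ with $\kappa>0$. It follows that

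$$\omega'=Q^\top\omega+\dot\psi a,\qquad m'=\kappa Q^\top m.$$

Take the dot product of these equations with each other and with $a$. For some constant $C$,

$$\dot\psi z=C,\qquad \dot\psi=a\cdot(\omega'-\omega),\qquad a\cdot m'=\kappa\,a\cdot m. \tag{12}$$

The next step is to show that $\kappa=1$.

**Case 1: axisymmetric target.** The function $\dot\psi$ is entire and $z$ has a complex zero. Hence $C=0$ and $Q$ is constant, so $JQ^\top\omega=\kappa Q^\top J\omega$. The vectors $\omega(t)$ trace a circle whose plane misses the origin, and therefore span $\mathbb R^3$. Taking determinants gives $\kappa=1$.

**Case 2: triaxial target.** At a pole of $z$, both $\omega$ and $\omega'$ have poles by (12). Their residues satisfy $\rho'=D\rho$ for a diagonal rotation $D$. Since $\dot\psi=C/z$ is regular there,

$$a\cdot\rho'=a\cdot\rho,\qquad a\cdot J\rho'=\kappa\,a\cdot J\rho\ne0.$$

If $D=\operatorname{diag}(1,-1,-1)$, the real and imaginary parts of the first equation give $a_2=a_3=0$. If $D=\operatorname{diag}(-1,-1,1)$, they give $a_1=a_2=0$. Both contradict $a\times Ja\neq0$. For the other two choices of $D$, $\rho'$ equals $\rho$ or $\bar\rho$. Taking moduli in the second equation gives $\kappa=1$.

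Now $L'=L$. If $C\ne0$, then $|\dot\psi|\ge|C|$ on $\mathbb R$, so $\psi$ reaches a multiple of $2\pi$. At that time the two states agree, so they agree at all times.

If $C=0$, then $Q$ is constant and $QJQ^\top-J$ annihilates every $\omega(t)$. These vectors span at least a plane, because the target tumbles. A symmetric traceless matrix of rank at most one is zero, so $Q$ commutes with $J$. It therefore fixes the independent vectors $a$ and $Ja$, and $Q=I$. ∎

The choices $\lambda=0$ and $\lambda=1$ give local and global observability from one position vector, where Theorem 2 of [1] uses three.

## VI. Unit Vector Measurements

A bearing leaves an unknown scale factor $\lambda(t)$ at every instant. It will be shown that the dynamics force this factor to be rational. For exponential polynomials, the argument is short.

**Lemma 6.** *Let $x$ be admissible. Suppose $p$ and $P=\lambda p$ are exponential polynomials, real on $\mathbb R$, and no frequency of $P$ exceeds the highest frequency of $p$. Then $\lambda$ is rational.*

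*Proof.* Let $q=r\cdot r-1\not\equiv0$. The exponential polynomial $F=P\cdot(r-b)$ equals $\lambda q$, so $qP=Fp$. Highest frequencies add under multiplication, so $F$ has no positive frequency. Being real on $\mathbb R$, it has no negative frequency either. Hence $F$ is a polynomial and $\lambda=F/q$. ∎

### Observability Codistribution

**Lemma 7.** *Let $x$ be admissible with a nutating marker. If $p\times\delta p\equiv0$, then $\delta p=\lambda p$ with $\lambda$ rational.*

*Proof.* Lemma 4 gives $\delta n=0$. Put $c=r_n$. Since $p_n=c+z\not\equiv0$, one has $\delta p=\lambda p$ with $\lambda=\delta p_n/p_n$. For an axisymmetric target, Lemma 6 applies.

For a triaxial target, $p_n$ and $\delta p_n$ have frequency zero, while $b_+$ and $\delta b_+$ have frequency $\gamma$. Separating frequencies in $p_n\,\delta p_+=\delta p_n\,p_+$ gives

$$\delta r_+=\lambda r_+,\qquad \delta b_+=\lambda b_+.$$

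If $r_+\not\equiv0$, the first equation completes the proof. Otherwise $r=cn$, and $c\not\equiv0$ by (5). Conjugation on the real axis gives $\delta b_-=\lambda b_-$. Equation (4) and the axial component of $\delta p=\lambda p$ then yield

$$-z\,\delta z=\lambda(1-z^2),\qquad \delta c+\delta z=\lambda(c+z). \tag{13}$$

Eliminating $\delta z$ gives $\lambda=\delta c/(c+1/z)$.

By Lemma 3, there is a pole $t_*$ of $z$ with $c(t_*)\ne0$. There $\lambda$ is regular, so $\delta z$ has at most a simple pole. Differentiating the identity $z(t_*+\tau)=-z(t_*-\tau)$ with respect to the state shows that $\delta z+\delta t_*\,\dot z$ is odd about $t_*$. Since $\dot z$ has a double pole, $\delta t_*=0$.

Thus $\delta z$ is odd, and the first equation of (13) makes $\lambda$ even. The even part of the second equation is

$$(\delta c)_{\rm even}=\lambda\,c_{\rm even}.$$

The polynomial $c_{\rm even}$ is nonzero at $t_*$, so $\lambda$ is rational. ∎

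The conditions for one unit vector measurement can now be stated.

**Theorem 3.** *Consider system (1) with one bearing measurement, at an admissible state.*

*(a) Suppose the target tumbles. Then $\operatorname{rank}d\mathcal O=12$ if and only if the marker nutates. In the exceptional cases (i) and (ii) of Lemma 3, the system is not locally observable.*

*(b) Suppose the motion is steady and each principal moment is less than the sum of the other two, as for every nonplanar body. Then $\operatorname{rank}d\mathcal O=12$ if and only if none of the following holds:*

- *(S1) $\omega\times a=0$;*
- *(S2) $\omega$ is an eigenvector for a repeated principal moment;*
- *(S3) the target is triaxial and spins about its intermediate axis, and $a$ lies on a Hess axis;*
- *(S4) the target is triaxial and spins about its intermediate axis, $a$ is perpendicular to a Hess axis, $v=0$, $r\times L=0$, and $p\cdot b=0$.*

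*Proof.* (a) For a nutating marker, Lemma 7 and Theorem 2(a) give full rank. Otherwise $b$ rotates about $n$ at a constant rate $\Omega$, by Lemma 3. The attitude solutions

$$R_\varepsilon(t)=e^{-\varepsilon\Omega[n]_\times}R(t+\varepsilon) \tag{14}$$

then all have the same lever arm $b(t)$. This family has $\delta\omega=\dot\omega\ne0$, so both the rank condition and local observability fail.

(b) **Case 1: (S1) holds.** The solutions $Re^{\varepsilon[a]_\times}$ have the same lever arm, so the rank is deficient.

**Case 2: (S2) holds and (S1) does not.** Choose rotations $Q_\varepsilon$ that commute with $J$, with $Q_0=I$, and that move $\omega$ at nonzero speed. Each $RQ_\varepsilon$ is a steady spin about $n$ at the original rate. After a constant rotation about $n$ to match phases, its lever arm is $\lambda_\varepsilon b+d_\varepsilon n$, with constants $\lambda_\varepsilon>0$ and $d_\varepsilon$. Taking $r_\varepsilon=\lambda_\varepsilon r-d_\varepsilon n$ gives $p_\varepsilon=\lambda_\varepsilon p$. The rank is again deficient.

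**Case 3: neither (S1) nor (S2) holds.** Choose the time unit and inertial axes so that $\|\omega\|=1$ and $R(0)=I$. Then $\omega=n$. Let $j$ be the corresponding principal moment and $j_1,j_2$ the other two. By (6), the six-dimensional space of attitude variations is

$$\delta R=[\theta+\varphi(t)n]_\times R+R[\zeta(t)]_\times.$$

Here $\theta\perp n$ is constant, $\varphi$ is affine, and $\zeta\perp n$ solves

$$\dot\zeta=S\zeta,\qquad S\zeta=(jJ^{-1}-I)(n\times\zeta).$$

The eigenvalues $\pm s$ of $S$ on $n^\perp$ satisfy

$$s^2=-\frac{(j-j_1)(j-j_2)}{j_1j_2}\ne0,\qquad 1+s^2=\frac{j(j_1+j_2-j)}{j_1j_2}>0.$$

Hence $s\notin i\mathbb Z$. Real eigenvectors exist only when $j$ is the intermediate moment, and by (2) they are then $g_\pm$.

The variation of the marker position is $\delta p=P_1+P_2$, where

$$P_1=\delta r+(\theta+\varphi n)\times b,\qquad P_2=R(\zeta\times a).$$

The exponents in $p\times P_1$ lie in $i\mathbb Z$, and those in $p\times P_2$ lie in $\pm s+i\mathbb Z$. Exponentials with distinct exponents are independent over polynomials. Therefore $p\times\delta p$ vanishes exactly when both products vanish.

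If $p\times P_1\equiv0$, Lemma 6 gives $P_1=\lambda p$ with $\lambda$ rational. The part of frequency one is $(\theta+\varphi n)\times\eta=\lambda\eta$. Its axial component gives $\theta\cdot\eta=0$, so $\theta=0$. Then $\lambda=i\varphi$, and both functions vanish because they are real. Hence $\delta r=0$ as well.

The rank is thus deficient exactly when some nonzero $\zeta$ satisfies $p\times P_2\equiv0$, or equivalently

$$(p\cdot b)\,\zeta-(R^\top p\cdot\zeta)\,a\equiv0. \tag{15}$$

If $\zeta\times a\equiv0$, then $a$ is a real eigenvector of $S$ on $n^\perp$, which is (S3).

Otherwise both coefficients in (15) vanish. The identity $p\cdot b=r\cdot b+1\equiv0$ gives $r=cn$ at frequency one, and then $cz=-1$. Thus $c$ is constant and $v=0$. The second coefficient becomes $a\cdot\zeta$. Its vanishing confines $\zeta$ to the line through $n\times a$, which must then be a Hess axis. This is (S4).

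Conversely, under (S3) or (S4), the eigensolution along the stated Hess axis satisfies (15). ∎

Intuitively, the known length of the lever arm fixes the range, and nutation exposes rotations about the lever arm itself.

### Global Observability

Distant states require a further argument, because their poles may be unrelated.

**Lemma 8.** *Let $x$ and $x'$ be admissible. Suppose the marker nutates at $x$ and $a\times Ja\ne0$. If $p\times p'\equiv0$, then $p'=\lambda p$ with $\lambda$ rational.*

*Proof.* Since $p_n\not\equiv0$, one has $p'=\lambda p$ with $\lambda=p'_n/p_n$. For an axisymmetric target, apply Lemma 6 to whichever of $p,p'$ has the larger highest frequency. It shows that $\lambda$ or $1/\lambda$ is rational.

For a triaxial target, Lemma 4 gives $n'=n$ and shows that $b'$ is nonconstant. Whether the second motion is steady or tumbling, $z'$ has frequency zero and $b'_+$ has a single positive frequency. Separating the zero frequency in $p_np'_+=p'_np_+$ gives

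$$r'_+=\lambda r_+,\qquad b'_+=\lambda b_+.$$

Only the case $r_+\equiv0$ remains. Then $r=cn$ and $r'=c'n$, and (4) gives

$$c'+z'=\lambda(c+z),\qquad 1-z'^2=\lambda^2(1-z^2). \tag{16}$$

**Case 1: $c$ or $c'$ is nonconstant.** Let $k\ge1$ be the larger degree, and let $c_k,c'_k$ be the coefficients of $t^k$. Lemma 1 applied to $(c+z)b'_+=(c'+z')b_+$ gives $c_kb'_+=c'_kb_+$. Hence $\lambda$ is constant.

In the remaining cases $c$ and $c'$ are constant, and $c\notin\{0,\pm1\}$ by (5).

**Case 2: $z$ and $z'$ have a common pole.** At this pole $\lambda$ is regular and nonzero, and both $z$ and $z'$ are odd. The second equation of (16) makes $\lambda^2$ even, so $\lambda$ is even. The even part of the first equation is $c'=\lambda c$. Hence $\lambda$ is constant.

**Case 3: there is no common pole.** This case leads to a contradiction. Define

$$N=p\cdot p=1+c^2+2cz,\qquad N'=p'\cdot p'=1+c'^2+2c'z'.$$

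Then $NN'=(\lambda N)^2=(N'/\lambda)^2$. By (16), $\lambda$ vanishes at the poles of $z$, and $1/\lambda$ vanishes at those of $z'$. All these poles are simple, so $NN'$ is entire.

Surround the poles by discs of one small radius. By Lemma 2(a), $NN'$ is bounded outside the discs, and each connected component of their union contains at most two discs. The maximum principle bounds $NN'$ inside them too. By Liouville's theorem $NN'$ is constant, and it is positive at $t=0$.

Since $N$ is nonconstant, $z'=M(z)$ for a nonconstant real Möbius map $M$. In particular, $z'$ has a pole $t'_*$ by Lemma 3. Equation (16) becomes the rational identity

$$(c'+M(z))^2(1-z^2)=(c+z)^2(1-M(z)^2).$$

At $z=\pm1$, one has $N=(c\pm1)^2\ne0$, so $M(\pm1)$ is finite and $M(\pm1)^2=1$. Thus $M$ permutes $\{1,-1\}$. With

$$w=\frac{1+z}{1-z},\qquad w'=\frac{1+z'}{1-z'},$$

this means that $w'=\mu w^{\pm1}$ for a constant $\mu\neq0$. Both functions are nonnegative on $\mathbb R$, so $\mu>0$. At a pole $t_*$ of $z$, $w=-1$ but $w'\ne-1$, so $\mu\ne1$.

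Oddness about the two poles gives $w(2t_*-t)\,w(t)=1$ and $w'(2t'_*-t)\,w'(t)=1$. Composing these reflections yields

$$w(t+\Delta)=\mu^{\mp2}w(t),\qquad \Delta=2(t'_*-t_*). \tag{17}$$

The function $w$ has a zero, and only finitely many modulo its periods. Off the separatrix, this holds because $w$ is nonconstant and elliptic. On the separatrix, (11) turns $z=-1$ into

$$(1+A_1)X^2+2A_2X+(1-A_1)=0,\qquad X=e^s.$$

Here $|A_1|<1$ because $a$ is not a principal axis, so the equation has nonzero roots. They differ from $\pm i$ because $(A_1,A_2)\ne(0,0)$, so they do give zeros of $w$.

By (17), translation by $\Delta$ preserves the zeros of $w$. Some positive multiple of $\Delta$ is therefore a period. Then (17) forces $\mu=1$, a contradiction. ∎

**Theorem 4.** *Let $x$ be an admissible state of system (1).*

*(a) If the marker nutates and $a\times Ja\ne0$, then no other admissible state produces the same bearing on $[0,T]$, however small $T>0$ is.*

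*(b) If either condition fails, then another state, not necessarily admissible, produces the same marker position $p(t)$ for all $t$.*

*Proof.* (a) Lemma 8 gives $p'=\lambda p$ with $\lambda$ rational. Equality of the bearings gives $\lambda(0)>0$, and Theorem 2(b) applies.

(b) If $a\times Ja=0$, the half-turn $Q$ about $a$ commutes with $J$, and $RQ$ is a solution with the same lever arm. If the target tumbles without nutation, use (14). If the motion is steady with $\omega\times a=0$, rotate the body about $a$.

For any other steady motion, let $Q$ be the half-turn about the component of $a$ perpendicular to $\omega$. Then $RQ$ is a steady solution with body angular velocity $-\omega$ and lever arm $b-2zn$. Taking $r'=r+2zn$ restores $p$. ∎

Unlike the three-point pose problem, which can have four solutions, Theorem 4(a) needs no prior estimate to select the true state.

### Additional Markers and External Forces

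**Corollary 1.** *For a tumbling target obeying (1), with three non-collinear markers $a_1,a_2,a_3$ and $\|r\|>\max_i\|a_i\|$, the full codistribution has rank twelve. This includes camera positions on the danger cylinder.*

*Proof.* By Lemma 3, the points that do not nutate lie on one line through the center of mass. At least one marker therefore satisfies Theorem 3(a). ∎

**Corollary 2.** *Let $x$ be a state at which Theorem 3 gives full rank, and let $f_0$ be the vector field (1).*

*(a) The rank at $x$ remains full for any control-affine model with drift $f_0$ and known force and torque inputs.*

*(b) For any smooth force and torque model $f_1$, the system $\dot x=f_0+\varepsilon f_1$ has full rank at $x$ for all but finitely many $\varepsilon\in\mathbb R$.*

*Proof.* In (a), the input vector fields only add rows to the codistribution. In (b), a $12\times12$ minor that is nonzero at $\varepsilon=0$ is a polynomial in $\varepsilon$. ∎

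**Corollary 3.** *Theorems 3(a) and 4 remain true if $r(t)$ is an unknown polynomial of degree at most $d$, with admissibility defined as in Section III and full rank equal to $3d+9$.*

*Proof.* The proofs use only that $r$, $r'$, and $\delta r$ are real polynomials. ∎

For $d=2$, Corollary 3 covers a thrown body seen by a fixed camera, even when the uniform gravity vector is unknown.

## VII. Examples

The first example is the classical failure case of resection [2]. Place three markers on a circle, place the camera at a fourth point of that circle, and let everything be at rest. By the inscribed angle theorem, sliding the camera along its arc rotates all three rays through the same angle. A matching camera rotation restores the bearings. This gives a curve of distinct relative equilibria with identical outputs, although the markers are not collinear.

Theorem 3 of [1] therefore needs an additional hypothesis, such as that of Corollary 1. The gap lies in Lemma 2 of [1]: a subspace that contains no member of a given basis may still contain a nonzero linear combination of its members.

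For the second example, let $J=\operatorname{diag}(2,3,4)$. The Hess axes are spanned by $(\sqrt2,0,\pm1)$. Choose any marker off these two lines and the three coordinate axes, for instance $a=(1,1,1)/\sqrt3$. By Lemma 3 and Theorem 4, its bearing distinguishes every tumbling state with $\|r\|>1$ from every other state with $\|r\|>1$.

This particular marker is also perpendicular to neither Hess axis. By Theorem 3, its bearing gives full rank at an admissible state exactly when $\omega\ne0$.

## VIII. Conclusion

Exact observability conditions were derived for a free rigid body with known inertia, observed through one known marker. At admissible tumbling states, nutation of the marker is equivalent to local observability. Placing a nutating marker off the principal axes gives uniqueness among all admissible states. The rank-deficient steady spins of nonplanar bodies were also classified.

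These results concern exact measurements and give no bound on sensitivity to noise, which is expected to grow for short records, distant targets, and weak nutation. Quantifying that sensitivity would give a criterion for marker placement. Further open questions are whether the inertia ratios can be identified from the same bearing, and whether global uniqueness persists under gravity-gradient torque.
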